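# Monte Carlo Estimation of Sample Entropy: Exponential Convergence and the Optimal Sampling Cost for Fixed Template Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MCSampEn algorithm of Liu, Jiang and Xu estimates the sample entropy $h$ of a time series with $N$ templates from $N_1$ random samples of $N_0$ templates each. Their bound on the probability of an error after the $N_1$-th sample decays like $1/N_1$, up to a logarithmic factor. Let $p>0$ be the fraction of matched pairs of templates of length $m+1$, and let $\theta:=1-e^{-h}$. For every accuracy $\epsilon\le1$, we prove a bound $2e^{-cI}$, where $c$ is an absolute constant and the explicit exponent $I$ grows linearly in $N_1$. We also give an algorithm that needs no knowledge of $p$ or $\theta$. For fixed $m$ and $\delta\le1/8$, with probability at least $1-\delta$, it reaches accuracy $\epsilon$ after reading $O(\min\{N,(\theta+\epsilon)\epsilon^{-2}p^{-1/2}\log(1/\delta)\})$ entries. For fixed $m$, small $p$, $\epsilon\le\theta/48$ and sufficiently long series, this cost is optimal in the worst case among all randomized algorithms. Under the same conditions, the exponent $I$ is optimal in the worst case up to a factor $O(1+\log(1/\theta))$.

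**Keywords:** sample entropy; Monte Carlo method; almost sure convergence; U-statistics; query complexity

## 1. Introduction

Sample entropy, introduced by Richman and Moorman [1] as a modification of approximate entropy [2], measures the irregularity of a time series. It equals $h=\log(A/B)$, where $A$ and $B$ count the matched pairs among $N$ templates of lengths $m$ and $m+1$, respectively. Exact counting, even with kd-trees [3], is expensive for long records. Liu, Jiang and Xu [4] therefore proposed MCSampEn, which averages the counts over $N_1$ random samples of $N_0$ templates. The method was later adapted to images [5]. The main result of [4], its Theorem 5, concerns the probability that some estimate after the $N_1$-th has an error above a fixed threshold. It bounds this probability by $O(N_1^{-1}(\log N_1)^{\kappa})$ for each $\kappa>0$.

The sampled counts are U-statistics, so stronger general tools are available. Let $p$ be the fraction of matched pairs of length $m+1$, and let $\theta:=1-B/A$. Hoeffding's blocking method [6] and its finite-population versions [7,8] give, at accuracy $\epsilon$, a tail exponent of order $\epsilon^2N_0N_1p/(\theta+\epsilon)$. The resulting sampling cost is proportional to $1/p$. Giné, Latała and Zinn [9] proved a finer inequality for independent observations. Edge counts of Poisson geometric graphs were studied in [10–12], and Chatterjee and Harel [13] showed that their upper tail is governed by a large clique.

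The closest statistical results concern the collision probability $p$ of a discrete distribution. Skórski [14,15] proved that $O(\epsilon^{-2}p^{-1/2}\log(1/\delta))$ independent samples suffice, with minimax lower bounds in [15]; see also [16] for instance-dependent costs. Sample entropy differs in three respects. Matching is not transitive, the target is a ratio of dependent counts, and an algorithm may choose which entries of the series to read.

The aim of this study is to determine the accuracy of MCSampEn and the cost of estimating sample entropy by any method. We prove an exponential version of Theorem 5 of [4], with explicit dependence on $N_0$, $N_1$, $\epsilon$, $p$, $\theta$ and $m$. From it, we derive an algorithm that chooses its own sample sizes. For fixed $m$, its cost is proportional to $(\theta+\epsilon)/\sqrt p$. We then prove lower bounds, which require $p$ to be small, $\epsilon\le\theta/48$, and the series to be long enough. They match our cost within a factor $O(m^2)$ and our exponent within a factor $O(m+\log(1/\theta))$.

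The rest of the article has four sections. Section 2 describes the algorithms, Section 3 states the error bounds, Section 4 states the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. Sample Entropy via Adaptive Monte Carlo Sampling

We first fix the notation. Let $\mathbb Z_k:=\{1,\dots,k\}$, $m\ge1$, $N\ge2$ and $r>0$. A real time series $\mathbf u=(u_1,\dots,u_{N+m})$ has the templates
$$\mathbf x_i:=(u_i,\dots,u_{i+m-1}),\qquad \mathbf y_i:=(u_i,\dots,u_{i+m}),\qquad i\in\mathbb Z_N.$$
For $i\ne j$, let $a_{ij}$ and $b_{ij}$ be the indicators of $\|\mathbf x_i-\mathbf x_j\|_\infty\le r$ and $\|\mathbf y_i-\mathbf y_j\|_\infty\le r$. Put $a_{ii}=b_{ii}=0$, $A:=\sum_{i<j}a_{ij}$ and $B:=\sum_{i<j}b_{ij}$. As in Theorem 5 of [4], we assume throughout that $B>0$. Define
$$h:=\log\frac AB,\qquad p:=\frac{B}{\binom N2},\qquad \theta:=1-e^{-h},\qquad \Delta=\Delta(p):=\min\{1,2^{m/2}\sqrt p\}.$$
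Note that $\sqrt p\le\Delta$, that $\Delta(p)/p$ decreases in $p$, and that $\frac12\min\{1,h\}\le\theta\le\min\{1,h\}$.

A *sample* of size $n$ is a uniformly random $n$-element subset $S$ of $\mathbb Z_N$. Let $\tilde A(S)$ and $\tilde B(S)$ be the sums of $a_{ij}$ and $b_{ij}$ over the pairs in $S$. MCSampEn draws independent samples $S_1,S_2,\dots$ of size $N_0$ and returns $h_{N_1}$, where
$$\bar A_k:=\frac1k\sum_{l=1}^k\tilde A(S_l),\qquad \bar B_k:=\frac1k\sum_{l=1}^k\tilde B(S_l),\qquad h_k:=\log\frac{\bar A_k}{\bar B_k}.$$
We set $h_k:=+\infty$ if $\bar B_k=0$, so that this outcome always counts as an error.

We next describe how to choose the sample size from the data. Let
$$V(p,\theta,\epsilon,\delta):=\frac{(\theta+\epsilon)\,\Delta(p)}{\epsilon^2p}\log\frac1\delta, \tag{1}$$
and let $C_0$ be a sufficiently large absolute constant. We write $\mathrm{Est}(p_0,\theta_0,\epsilon,\delta)$ for the output of a fresh run of MCSampEn with
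$$N_1=1,\qquad N_0=\min\{N,\lceil C_0V(p_0,\theta_0,\epsilon,\delta)\rceil\}.$$
Algorithm 1 finds a lower bound $p_0$ for $p$ and an upper bound $\theta_0$ for $\theta$ before making its final run. Its first step is a geometric search of the kind used to estimate the average degree of a graph [17].

**Algorithm 1** Adaptive Monte Carlo estimation of sample entropy

**Require:** Series $\mathbf u$, parameters $m$ and $r$, accuracy $0<\epsilon\le1$, failure probability $0<\delta\le1/8$.

1. Put $L:=\lceil\log(16/\delta)\rceil$. For $p_0=1,\frac14,\frac1{16},\dots$, draw $2L$ independent samples of size $n:=\min\{N,\lceil C_0\Delta(p_0)/p_0\rceil\}$. Keep the first $p_0$ for which at least $L$ samples satisfy $\tilde B\ge16p_0\binom n2$.
2. Put $\theta_0:=1$. While $\theta_0>\epsilon$ and $\mathrm{Est}\big(p_0,\theta_0,\frac{\theta_0}8,\frac{\delta\epsilon}{8\theta_0}\big)\le\frac{3\theta_0}8$, halve $\theta_0$.
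3. Return $\mathrm{Est}(p_0,\theta_0,\epsilon,\delta/4)$.

If the total size of the samples is ever about to exceed $N$, stop and compute $h$ exactly.

## 3. Error Analysis

In this section, we bound the error of MCSampEn and deduce the cost of Algorithm 1. For $0<\epsilon\le1$, let $w:=\min\{1,\sqrt{\epsilon N_1p}\}$ and
$$I:=\epsilon N_0N_1p\,\min\left\{\frac{\epsilon}{(\theta+\epsilon)(\Delta+1/N_0)},\ \frac1w\log\Big(e+\frac w\Delta\Big)\right\}. \tag{2}$$
Our main error bound is the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every time series with $B>0$ and all $2\le N_0\le N$, $N_1\ge1$ and $0<\epsilon\le1$,*
$$P\Big(\sup_{k\ge N_1}|h_k-h|>\epsilon\Big)\le2e^{-cI}. \tag{3}$$

We always have $I\ge\epsilon^2N_0N_1p/(2(\theta+\epsilon))$. Thus, almost sure convergence of order one is replaced by exponential convergence, and no lower bound on $N_1$ is needed. Up to a constant, $I$ is never smaller than the exponent obtained from [6–8]. When $w\le\Delta$, the first term in (2) is the minimum, and $I$ exceeds that exponent by the factor $1/(\Delta+1/N_0)$. The dependence on $\theta$ and $p$ agrees with the numerical observation in [4] that regular series are easier for MCSampEn.

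The second term in (2) accounts for a few samples that contain unusually many mutually matched templates. It plays no role when $N_1=1$.

**Corollary 1.** *Let $0<p_0\le p$, $\theta\le\theta_0$, $0<\epsilon\le1$ and $0<\delta\le1/8$. Then $|\mathrm{Est}(p_0,\theta_0,\epsilon,\delta)-h|\le\epsilon$ with probability at least $1-\delta$.*

The next theorem removes the need to know $p_0$ and $\theta_0$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $B>0$, $0<\epsilon\le1$, $0<\delta\le1/8$ and $n_*:=\min\{N,V(p,\theta,\epsilon,\delta)\}$. With probability at least $1-\delta$, Algorithm 1 returns a value within $\epsilon$ of $h$ and reads at most $C(m+1)n_*$ entries of $\mathbf u$. For fixed $m$, it can be implemented so that it uses $O(n_*\log^{m+1}n_*)$ operations on this event.*

## 4. Lower Bounds

We now examine how far these results can be improved. Both theorems below assume
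$$0<p_0\le\frac{c_1}{m+1},\qquad 0<\theta_0\le1,\qquad 0<\epsilon\le\frac{\theta_0}{48}, \tag{4}$$
where $c_1>0$ is a sufficiently small absolute constant. The parameters $m\ge1$ and $r>0$ are arbitrary.

### 4.1. Approximation Accuracy

Let $I^*$ be defined by (2), with $\log(e+w/\Delta)$ replaced by $\log(e+2^mw/(\theta\Delta))$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Assume (4), and let $N_0\ge2$ and $N_1\ge1$. For every sufficiently large $N$, there is a series with $p_0\le p\le17p_0$ and $\theta_0/17\le\theta\le\theta_0$ for which*
$$P(|h_{N_1}-h|>\epsilon)\ge ce^{-CI^*}.$$

We have $I^*=I$ whenever the first term in (2) is the minimum, and $I^*\le(1+\log(2^m/\theta))I$ in all cases. Hence, under (4), for fixed $m$ and $\theta_0$, Theorem 1 gives the correct worst-case exponent jointly in $N_0$, $N_1$, $\epsilon$ and $p$, including the logarithm.

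### 4.2. Sampling Cost

The next bound applies to every algorithm, however it selects the entries that it reads.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Assume (4), $0<\delta\le1/8$ and $N\ge16\Delta(p_0)/(\theta_0p_0)$. Suppose that, on every series of length $N+m$ with $p\ge p_0$ and $\theta\le\theta_0$, a randomized algorithm has probability at least $1-\delta$ of reading at most $Q$ entries and returning a value within $\epsilon$ of $h$. Then*
$$Q\ge\frac{c}{m+1}\min\{N,V(p_0,\theta_0,\epsilon,\delta)\}.$$

Under these hypotheses, Theorems 2 and 4 show that, for fixed $m$, the optimal number of entries to read is
$$\Theta\left(\min\left\{N,\ \frac{\theta_0\log(1/\delta)}{\epsilon^2\sqrt{p_0}}\right\}\right).$$
The running time of Algorithm 1 is then optimal up to a polylogarithmic factor. When $m$ varies, the two bounds on the number of entries differ by $O(m^2)$. In particular, the exponential growth $2^{m/2}$ in $\Delta$ is necessary.

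## 5. Conclusions

We have shown that MCSampEn converges exponentially fast on every series with $B>0$, and that its sample size can be chosen from the data. For fixed $m$, in the range covered by Theorem 4, the resulting algorithm reads the fewest entries possible in the worst case, up to a constant factor. Two gaps remain: the factor $O(m^2)$ in the cost, and the factor $2^m/\theta$ inside the logarithm in Theorem 3. We have not optimized the absolute constants or tested Algorithm 1 numerically.

## Appendix A

This appendix proves Theorems 1–4 and Corollary 1. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

We begin by bounding the number of matches of one template. Related inequalities between degrees and edge counts are used in [10,11].

**Lemma A1.** *For every $i\in\mathbb Z_N$, we have $\frac1N\sum_jb_{ij}\le\sqrt2\Delta$ and $\frac{e^{-h}}N\sum_ja_{ij}\le\Delta$.*

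**Proof.** Divide the indices $j$ with $a_{ij}=1$ into $2^m$ classes according to the signs of the coordinates of $\mathbf x_j-\mathbf x_i$, treating zero as positive. The members of one class, together with $i$, are pairwise matched. If the classes have sizes $d_l$, then
$$A\ge\sum_l\binom{d_l+1}2\ge\frac12\sum_ld_l^2\ge2^{-m-1}\Big(\sum_ja_{ij}\Big)^2.$$
In dimension $m+1$, the same argument gives $B\ge2^{-m-2}(\sum_jb_{ij})^2$. The lemma follows because $2B\le pN^2$, $2A\le e^hpN^2$, $h\ge0$, and both sums are at most $N$. □

The next lemma, a variant of Hoeffding's comparison [6], lets us pass to sampling with replacement. For a symmetric function $g$ on $\mathbb Z_N^2$, let $U_g(S)$ be the sum of $g$ over the unordered pairs in $S$.

**Lemma A2.** *Suppose that $g(i,i)=0$ for all $i$. Let $S_1,\dots,S_K$ be independent samples of size $n\ge2$, and let $\xi_{l,i}$ be independent and uniform on $\mathbb Z_N$. Put*
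$$T:=\sum_{l=1}^K\sum_{1\le i<j\le n}g(\xi_{l,i},\xi_{l,j}). \tag{A1}$$
*Then $\mathrm E\big[(\sum_lU_g(S_l))^q\big]\le2^q\,\mathrm E[T^q]$ for every even $q\ge2$.*

**Proof.** Independently for each $l$, choose $S_l$ uniformly among the $n$-element sets containing $\xi_{l,1},\dots,\xi_{l,n}$. For each $l$, the joint law is invariant under permutations of $\mathbb Z_N$, so $S_l$ is uniform. By the same invariance, given $S_l$, two different draws coincide with probability $1/N$ and otherwise form a uniform pair in $S_l$. Hence
$$\mathrm E[T\mid S_1,\dots,S_K]=(1-1/N)\sum_lU_g(S_l),$$
and Jensen's inequality applies. □

We now let the $\xi_{l,i}$ in (A1) be independent with any common law on a finite set. Assume that $g$ is symmetric and that, for independent $\xi,\xi'$ with this law,
$$|g|\le1,\qquad \mathrm E|g(\xi,\xi')|\le\alpha,\qquad \max_v\mathrm E|g(v,\xi)|\le\beta. \tag{A2}$$
Each term of $T$ has variance at most $\alpha$. Two terms sharing exactly one variable have covariance at most $\alpha\beta$, and terms sharing no variable are independent. Therefore
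$$\mathrm{Var}[T]\le K\alpha n^2(1+n\beta). \tag{A3}$$
For higher moments, we bound connected groups of terms by spanning trees. This is a standard device in cluster and cumulant expansions; see [18].

**Lemma A3.** *Assume (A2) and $\mathrm E[g(\xi,\xi')]=0$. Let $q\ge2$ be even and $0<z\le1$. Put $y:=en\beta z$ and $R:=\min\{nz/2,\sqrt{2qz}\}$. If $ye^{2R}\le1/2$, then*
$$\mathrm E[T^q]\le q!\,z^{-q}\exp\big(CK\alpha n^2(1+n\beta)z^2\big).$$

**Proof.** Index the terms $g_e$ of $T$ by the edges $e$ of $K$ disjoint complete graphs on $n$ vertices. Call a sequence of edges, with repetitions allowed, connected if the graph that it forms is connected. Let $W_s$ be the sum of $|\mathrm E[g_{e_1}\cdots g_{e_s}]|$ over the connected sequences of length $s$ in one complete graph.

Expand $T^q$ over sequences of $q$ edges. The connected components of a sequence partition its $q$ positions into blocks. The expectation factors over these blocks and vanishes if some block has size one. Dropping the requirement that different blocks use disjoint vertices, we obtain
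$$\mathrm E[T^q]\le\sum_{\pi}\prod_{D\in\pi}KW_{\#D}\le q!\,z^{-q}\exp\Big(K\sum_{s=2}^q\frac{W_sz^s}{s!}\Big). \tag{A4}$$
Here $\pi$ runs over the partitions of $\mathbb Z_q$ without singletons. The last step uses the exponential formula and the nonnegativity of all coefficients.

Consider a connected sequence of length $s$ on $v$ vertices. Keep one factor for each edge of a spanning tree and bound the others by one. Integrating out the leaves one at a time shows that the sequence contributes at most $\alpha\beta^{v-2}$.

Such a sequence is determined by its vertex set, a spanning tree, positions for the tree edges, and the remaining edges. By Cayley's formula, the number of these sequences is at most
$$\binom nvv^{v-2}\frac{s!}{(s-v+1)!}\binom v2^{s-v+1}.$$
Use $\binom nvv^{v-2}\le(en)^v$, and write $F(t):=\sum_{j=0}^qt^j/j!$. Summing over $s$ for each $v$ gives
$$\sum_{s=2}^q\frac{W_sz^s}{s!}\le e^2\alpha n^2z\left(e^z-1+\sum_{v=3}^ny^{v-2}F\Big(z\tbinom v2\Big)\right). \tag{A5}$$
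For $t\ge0$, we have $F(t)\le e^t$. Since $j!\le q^j$ for $j\le q$, we also have
$$F(t)\le\sum_{j\ge0}\frac{(qt)^j}{(j!)^2}\le e^{2\sqrt{qt}}.$$
Thus $F(z\binom v2)\le e^{Rv}$ for $v\le n$. For $v\ge6$, this is at most $e^{2R(v-3)}$. For $v\le5$, we use $F(z\binom v2)\le e^{10}$ instead. The sum over $v$ in (A5) is therefore at most
$$y\Big(3e^{10}+\sum_{v\ge6}(ye^{2R})^{v-3}\Big)\le Cy.$$
Together with $e^z-1\le2z$, (A4) and (A5) prove the lemma. □

For the proofs of Theorems 1 and 3, write $n:=N_0$, $K:=N_1$ and $x:=\epsilon Kn^2p$. Then $nw=\min\{n,\sqrt x\}$ and $I=\min\{I_1,I_2\}$, where
$$I_1:=\frac{\epsilon x}{(\theta+\epsilon)(1+n\Delta)},\qquad I_2:=\frac{x}{nw}\log\Big(e+\frac w\Delta\Big).$$

**Proof of Theorem 1.** For $t\in\{-\epsilon,\epsilon\}$, let $\phi_t(i,j):=b_{ij}-e^{t-h}a_{ij}$. Its mean over distinct pairs is $p(1-e^t)$. Define
$$g_t(i,j):=\tfrac13\big(\phi_t(i,j)-p(1-e^t)\big)\quad(i\ne j),\qquad g_t(i,i):=0.$$
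Then $g_t$ has mean zero under the uniform law on $\mathbb Z_N^2$.

We check (A2). Since $b_{ij}\le a_{ij}$, the values of $\phi_t$ lie in an interval of length at most $e$, so $|g_t|\le1$. The mean of $|b_{ij}-e^{-h}a_{ij}|$ over distinct pairs is
$$p\theta+e^{-h}(e^hp-p)=2p\theta.$$
As $|e^t-1|\le2\epsilon$, the mean of $|\phi_t|$ is at most $2p(\theta+\epsilon)$. With Lemma A1 and $p\le\Delta$, it follows that (A2) holds with
$$\alpha=2p(\theta+\epsilon),\qquad\beta=3\Delta.$$

Let
$$G_{k,t}:=\frac1k\sum_{l=1}^kU_{g_t}(S_l)=\frac13\Big(\bar B_k-e^{t-h}\bar A_k-\tbinom n2p(1-e^t)\Big).$$
If $h_k>h+\epsilon$, including the case $\bar B_k=0$, then $\bar B_k\le e^{-\epsilon-h}\bar A_k$. If $h_k<h-\epsilon$, then $\bar B_k>e^{\epsilon-h}\bar A_k$. In either case, $|G_{k,t}|\ge\epsilon n^2p/24$ for one of the two values of $t$.

Averages of independent, identically distributed variables form a reverse martingale. Doob's inequality and Lemma A2 thus give, for even $q\ge2$,
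$$P\Big(|G_{k,t}|\ge\frac{\epsilon n^2p}{24}\text{ for some }k\ge K\Big)\le\Big(\frac{48}x\Big)^q\mathrm E[T^q], \tag{A6}$$
where $T$ is formed with $g_t$.

Let $\Lambda:=48e^2$, and let $\gamma>0$ be a small absolute constant. Suppose that $\gamma I\ge2$. Take $q$ to be the largest even integer not exceeding $\gamma I$, and put $z:=\Lambda q/x$ and $\omega:=w/\Delta$.

We verify the hypotheses of Lemma A3. From $q\le\gamma I_1$, we get $z\le\Lambda\gamma/(1+n\Delta)$, and hence $y\le3e\Lambda\gamma$. From $q\le\gamma I_2$, we get
$$y\le3e\Lambda\gamma\,\frac{\log(e+\omega)}\omega,\qquad R\le\frac{\Lambda q\min\{n,\sqrt x\}}x\le\Lambda\gamma\log(e+\omega).$$
If $\Lambda\gamma\le1/4$, then $z\le1$ and
$$ye^{2R}\le3e\Lambda\gamma\,\sqrt{e+\omega}\,\min\Big\{1,\frac{\log(e+\omega)}\omega\Big\}\le C\gamma,$$
because this function of $\omega$ is bounded on $(0,\infty)$. So Lemma A3 applies for small $\gamma$. Using $q!\le q^q$, we bound the right-hand side of (A6) by
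$$\exp(-2q+Cq^2/I_1)\le e^{-q},$$
after decreasing $\gamma$ if necessary.

Adding the bounds for the two values of $t$, we find that the probability in (3) is at most $2e^2e^{-\gamma I}$. This also holds trivially when $\gamma I<2$. Finally, $\min\{1,X\}\le X^{1/4}$ for $X\ge0$, and $(2e^2)^{1/4}<2$. Hence (3) holds with $c=\gamma/4$. □

**Proof of Corollary 1.** If $N_0=N$, the output is exact. Otherwise, $N_0\ge\Delta(p_0)/p_0\ge1/\Delta(p_0)$. Since $N_1=1$, we have $w\le\sqrt p\le\Delta$, so $I=I_1$. The function $p/(\Delta(p)+1/N_0)$ increases in $p$. Therefore
$$I\ge\frac{\epsilon^2N_0p_0}{2(\theta_0+\epsilon)\Delta(p_0)}\ge\frac{C_0}2\log\frac1\delta,$$
and Theorem 1 applies. □

**Proof of Theorem 2.** We first analyze the algorithm without the rule that switches to exact computation.

In Step 1, the variable $\hat p:=\tilde B/\binom n2$ has mean $p$. By Markov's inequality, a sample passes the test with probability at most $p/(16p_0)$. A level is therefore accepted with probability at most
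$$\binom{2L}L\Big(\frac p{16p_0}\Big)^L\le\Big(\frac p{4p_0}\Big)^L.$$
Summed over the levels $p_0>p$, this is at most $2\cdot4^{-L}$.

Now consider the first level with $p_0\le p/32$. If $n=N$, every sample passes. Otherwise, $n\ge C_0\Delta/p\ge C_0/\sqrt p$. Apply Lemmas A1 and A2 and (A3) to the function equal to $b_{ij}-p$ off the diagonal and zero on it. This gives $\mathrm{Var}[\hat p]\le Cp(\Delta/n+1/n^2)$. For large $C_0$, Chebyshev's inequality yields $P(\hat p<p/2)\le1/16$. So this level is rejected with probability at most $\binom{2L}L16^{-L}\le4^{-L}$.

Outside an event of probability $3\cdot4^{-L}\le\delta/4$, Step 1 thus ends with $p/128<p_0\le p$. Since $\Delta(p_0)/p_0$ at least doubles at each level, the samples drawn so far have total size at most $CL\Delta/p$.

In Step 2, the inequality $\theta\le\theta_0$ holds initially. Suppose that it holds before a call and that the call has error at most $\theta_0/8$. If the output is at most $3\theta_0/8$, then $\theta\le h\le\theta_0/2$, so the inequality survives the halving. Otherwise, $h\ge\theta_0/4$, and hence $\theta\ge\theta_0/8$.

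By Corollary 1, the probability that some call is the first inaccurate one is at most $\sum\delta\epsilon/(8\theta_0)\le\delta/4$, where the sum is over the dyadic values $\theta_0\in(\epsilon,1]$. Outside this event, Step 2 ends with $\theta\le\theta_0\le8\theta+\epsilon$. Its samples have total size at most
$$\frac{C\Delta}{p}\sum_{\theta_0}\frac1{\theta_0}\log\frac{8\theta_0}{\delta\epsilon}\le\frac{C\Delta}{\epsilon p}\log\frac1\delta.$$

Step 3 then fails with probability at most $\delta/4$, and the three steps together draw at most $CV(p,\theta,\epsilon,\delta)$ indices. Switching to exact computation introduces no error and keeps the number of indices used below $2N+1$. On the successful event, the switch occurs only if $N\le CV(p,\theta,\epsilon,\delta)$. So at most $Cn_*$ indices are used, and each requires $m+1$ entries.

Finally, a sample of size $n$ can be generated in $O(n)$ operations [19]. Each of its two counts reduces to $n$ orthogonal range counting queries on $n$ points in dimension at most $m+1$. For fixed $m$, these take $O(n\log^{m+1}n)$ operations in total [20]. □

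We turn to the lower bounds, which use one family of time series. Let $J=2^j$ with $1\le j\le m$, and let the integers $d\ge2$ and $0\le f\le M$ satisfy $Jd+(m+1)M\le N$. Construct $\mathbf u$ as follows.

- Fill the last $Jd+m$ entries with a periodic de Bruijn sequence on $\{-r,r\}$. This sequence has period $J$, and its $J$ windows of length $j$ are distinct [21].
- At every earlier position $i$, put the *separator* $3ri$.
- Divide the first $(m+1)M$ positions into $M$ blocks of length $m+1$. *Mark* any $f$ of these blocks by replacing their first $m$ entries with zeros.

**Lemma A4.** *For this series,*
$$B=J\binom d2,\qquad \frac AB=1+\frac{2f}{d-1}+\frac{f(f-1)}{Jd(d-1)}. \tag{A7}$$

**Proof.** A separator differs by more than $r$ from every other entry, so a template containing one has no match.

The last $Jd$ indices in $\mathbb Z_N$ split into $J$ *phases* of size $d$, according to their residues modulo $J$. Two of these indices match, at either template length, exactly when their phases agree.

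Each marked block supplies one *zero index* $i$, with $\mathbf x_i=\mathbf 0$. At length $m$, it matches the other zero indices and all $Jd$ periodic indices. Its template $\mathbf y_i$ contains a separator. Every remaining template also contains a separator. Hence $B=J\binom d2$ and $A-B=fJd+\binom f2$. □

Under (4), write $\Delta_0:=\Delta(p_0)$. Let $J$ be the largest power of two not exceeding $\min\{2^m,1/(64p_0)\}$, and put $\sigma:=\sqrt{p_0/J}$. For small $c_1$, we have $J\ge2$ and $\Delta_0^2/128\le Jp_0\le\min\{\Delta_0^2,1/64\}$. Consequently,
$$\frac{p_0}{\Delta_0}\le\sigma\le\frac{12p_0}{\Delta_0},\qquad J\sigma\le\min\Big\{\Delta_0,\frac18\Big\},\qquad(m+1)\sigma\le\frac1{16}. \tag{A8}$$
The last inequality uses $p_0/\Delta_0=\max\{p_0,2^{-m/2}\sqrt{p_0}\}$ and $(m+1)2^{-m/2}\le3/2$.

We also recall two facts about the Kullback–Leibler divergence from Chapter 2 of [22]. The divergence between Bernoulli laws satisfies $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. For probability measures $P_0,P_1$ and any event $E$, the Bretagnolle–Huber inequality states that
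$$P_0(E^c)+P_1(E)\ge\tfrac12\exp\big(-\mathrm{KL}(P_0\|P_1)\big). \tag{A9}$$

**Proof of Theorem 3.** Changing $p$ and $\theta$ by bounded factors changes $I^*$ by a bounded factor. We may therefore evaluate $x$, $w$, $I_1$ and $I^*$ at $(p_0,\theta_0)$. Then
$$I^*=\min\{I_1,I_2^*\},\qquad I_2^*:=\frac x{nw}\log\Big(e+\frac{2^mw}{\theta_0\Delta_0}\Big).$$

*Two limiting models.* Let $\nu_0:=\theta_0/16$, $\nu_1:=\nu_0+3\epsilon\le\theta_0/8$ and $\lambda:=4J\sigma\le1/2$. For $\nu\in\{\nu_0,\nu_1\}$, put $\mu:=\lambda/(J+\nu)\in[2\sigma,4\sigma]$. Use the construction with $d=\lfloor\mu N\rfloor$ and $M=f=\lfloor\nu\mu N\rfloor$, which fits by (A8). As $N\to\infty$, (A7) gives
$$p\to J\mu^2\in[4p_0,16p_0],\qquad h\to H_\nu:=\log(1+2\nu+\nu^2/J).$$
Since $1-e^{-H_\nu}\in[\nu,3\nu]$, both series satisfy the stated conditions on $p$ and $\theta$ for large $N$. Moreover, $H_{\nu_1}-H_{\nu_0}\ge3\epsilon$.

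In the limit, the $nK$ sampled indices have independent types. Each phase has probability $\mu$, and a zero index has probability $\nu\mu$. We call these types *active*; their total probability is $\lambda$. The estimate $h_K$ depends only on the types, of which there are finitely many patterns. So it suffices to bound $P(|h_K-H_\nu|>\epsilon)$ from below in one of the two limiting models.

*The exponent $I_1$.* For each sample, record the number $W$ of active indices and, if $W\ge2$, their types. These records determine $h_K$. In both models, $W$ is binomial with parameters $n$ and $\lambda$. An active index is a zero index with probability $\zeta_\nu:=\nu/(J+\nu)$, and otherwise has a uniform phase. Since $\mathrm{kl}(\zeta_{\nu_0},\zeta_{\nu_1})\le C\epsilon^2/(J\theta_0)$, the divergence between the laws of all the records is at most
$$K\,\mathrm E[W\mathbf 1_{\{W\ge2\}}]\frac{C\epsilon^2}{J\theta_0}\le\frac{CK\epsilon^2}{J\theta_0}\min\{n\lambda,n^2\lambda^2\}\le CI_1.$$
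The last step uses (A8) and $J\sigma^2=p_0$. The two events $\{|h_K-H_\nu|\le\epsilon\}$ are disjoint. By (A9), one model therefore has error probability at least $\frac14e^{-CI_1}$. This proves the theorem unless $I_1>\max\{1,I_2^*\}$.

*The exponent $I_2^*$.* Suppose that $I_1>\max\{1,I_2^*\}$. Then $x>1$ and $w>\Delta_0$, so $\epsilon K>1$. Work in the model $\nu=\nu_0$, and put
$$Y_l:=e^{-H_\nu-\epsilon}\tilde A(S_l)-\tilde B(S_l).$$
An error occurs whenever $\sum_lY_l>0$.

We have $\mathrm E[Y_l]\ge-8\epsilon n^2p_0$. As in the proof of Theorem 1, the function summed over pairs in $Y_l$ has mean absolute value at most $32p_0(\theta_0+\epsilon)$. It is bounded by one and vanishes unless both indices are active, so (A2) holds with $\beta=4\Delta_0$. By (A3), the sum of any fixed subfamily of the $Y_l$ has variance at most $Cx^2/I_1\le Cx^2$. Hence there is an absolute constant $C'$ such that this sum is at least $-C'x$ with probability at least $1/2$.

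Fix an absolute constant $D\ge32$ with $D^2>16C'$, and require $c_1\le D^{-2}$. Let
$$t:=\min\{n,\lceil D\sqrt x\rceil\},\qquad \ell:=\lceil D^2x/t^2\rceil.$$
Then $t\ge2$ and $t^2\ge D^2n^2p_0$. Also $\ell\le K$, since either $\ell=1$ or $\ell=\lceil D^2\epsilon Kp_0\rceil$. From $nw\le t\le2Dnw$ and $(nw)^2\le x$, we obtain $\ell t\le Cx/(nw)$.

Let $E$ be the event that each of the first $\ell$ samples contains at least $t$ zero indices. A sample contains $t$ disjoint groups of $\lfloor n/t\rfloor\ge n/(2t)$ draws. Requiring a zero index in every group gives
$$P(E)\ge\Big(\frac12\min\Big\{1,\frac{n\nu\mu}{2t}\Big\}\Big)^{\ell t}\ge e^{-CI_2^*},$$
where we used $\nu\mu\ge\theta_0p_0/(8\Delta_0)\ge2^{-m-3}\theta_0\Delta_0$.

On $E$, we have $Y_l\ge t^2/8-\tilde B(S_l)$ for $l\le\ell$, because $e^{H_\nu+\epsilon}\le2$ and $\tilde A(S_l)-\tilde B(S_l)\ge\binom t2$. Given the positions of the zero indices, the other draws are independent and have each phase with probability at most $2\mu$. Thus $\mathrm E[\tilde B(S_l)\mid E]\le32n^2p_0$. By Markov's inequality, with conditional probability at least $1/2$,
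$$\sum_{l\le\ell}Y_l\ge\ell\Big(\frac{t^2}8-64n^2p_0\Big)\ge\frac{\ell t^2}{16}>C'x.$$
Independently, $\sum_{l>\ell}Y_l\ge-C'x$ with probability at least $1/2$. The error probability is therefore at least $\frac14e^{-CI_2^*}$. □

The last proof reduces the estimation of sample entropy to counting marked blocks. Lower bounds for such counting problems are classical [23], and we derive the version that we need.

**Proof of Theorem 4.** By (A8), $\sigma N\ge16/\theta_0$ and $N\ge256(m+1)$. Put
$$d:=\lceil2\sigma N\rceil,\qquad M:=\Big\lfloor\frac N{2(m+1)}\Big\rfloor,\qquad f_0:=\Big\lceil\frac{\theta_0d}{16}\Big\rceil,\qquad \ell:=\lceil3\epsilon d\rceil,\qquad f_1:=f_0+\ell.$$
Then $32/\theta_0\le d\le3\sigma N$ and $M\ge N/(4(m+1))$. By (4), $\ell\le f_0$, so $f_1\le\theta_0d/4\le M/4$. Also $Jd+(m+1)M\le7N/8$, so the construction applies with $f=f_0$ and with $f=f_1$.

In both cases, (A7) gives
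$$p\ge\frac{Jd(d-1)}{N^2}\ge p_0,\qquad \theta\le\frac AB-1\le\frac{3f}d\le\theta_0.$$
The two values of $A/B$ are at most $2$ and differ by at least $2\ell/d$. The two entropies thus differ by at least $\ell/d\ge3\epsilon$.

Choose the marked set uniformly among the sets of size $f_0$, or among those of size $f_1$. The algorithm, stopped after $Q$ reads, yields a test between these alternatives with both error probabilities at most $\delta$. If $Q>M/4$, the theorem already holds, so assume that $Q\le M/4$.

Each read reveals at most the status of one block. We may therefore assume that the test asks for the status of exactly $Q$ distinct blocks. Whatever its strategy and random seed, the answers have the law of $Q$ draws without replacement from $M$ blocks. Denote the two laws by $P_0$ and $P_1$.

Let $R_t$ be the number of unrevealed marks after $t<Q$ draws under $P_0$. Given the same history, the next draw is marked with probability $R_t/(M-t)$ under $P_0$, and with probability $(R_t+\ell)/(M-t)\le1/3$ under $P_1$. The conditional divergence is therefore at most $2\ell^2/(M(R_t+1))$.

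The variable $R_t$ is hypergeometric. Vandermonde's identity gives
$$\mathrm E\Big[\frac1{R_t+1}\Big]=\frac{\sum_{k\ge0}\binom{f_0+1}{k+1}\binom{M-f_0}{M-t-k}}{(f_0+1)\binom M{M-t}}\le\frac{M+1}{(f_0+1)(M-t+1)}\le\frac4{3f_0}.$$
By the chain rule, $\mathrm{KL}(P_0\|P_1)\le3Q\ell^2/(Mf_0)$. On the other hand, (A9) shows that this divergence is at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Hence
$$Q\ge\frac{Mf_0}{9\ell^2}\log\frac1\delta.$$
If $\ell=1$, this is at least $cN/(m+1)$. Otherwise, $\ell\le6\epsilon d$. Using $f_0\ge\theta_0d/16$ and $d\le36p_0N/\Delta_0$, we then obtain
$$Q\ge\frac c{m+1}\cdot\frac{\theta_0\Delta_0}{\epsilon^2p_0}\log\frac1\delta.$$
Since $\theta_0+\epsilon\le2\theta_0$, the theorem follows. □

## References

1. Richman, J.S.; Moorman, J.R. Physiological time-series analysis using approximate entropy and sample entropy. *Am. J. Physiol. Heart Circ. Physiol.* **2000**, *278*, H2039–H2049.
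2. Pincus, S.M. Approximate entropy as a measure of system complexity. *Proc. Natl. Acad. Sci. USA* **1991**, *88*, 2297–2301.
3. Jiang, Y.; Mao, D.; Xu, Y. A fast algorithm for computing sample entropy. *Adv. Adapt. Data Anal.* **2011**, *3*, 167–186.
4. Liu, W.; Jiang, Y.; Xu, Y. A super fast algorithm for estimating sample entropy. *Entropy* **2022**, *24*, 524.
5. Zhou, Z.; Jiang, Y.; Liu, W.; et al. A fast algorithm for estimating two-dimensional sample entropy based on an upper confidence bound and Monte Carlo sampling. *Entropy* **2024**, *26*, 155.
6. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
7. Ai, J.; Kuželka, O.; Wang, Y. Hoeffding and Bernstein inequalities for U-statistics without replacement. *Stat. Probab. Lett.* **2022**, *187*, 109528.
8. Ai, J.; Chen, Y.; Kuželka, O.; Wang, Y. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. *arXiv* **2026**, arXiv:2611.10551.
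9. Giné, E.; Latała, R.; Zinn, J. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*; Birkhäuser: Boston, MA, USA, 2000; pp. 13–38.
10. Bachmann, S.; Peccati, G. Concentration bounds for geometric Poisson functionals: Logarithmic Sobolev inequalities revisited. *arXiv* **2015**, arXiv:1504.03138.
11. Bachmann, S.; Reitzner, M. Concentration for Poisson U-statistics: Subgraph counts in random geometric graphs. *arXiv* **2015**, arXiv:1504.07404.
12. Bonnet, G.; Gusakova, A. Concentration inequalities for Poisson U-statistics. *arXiv* **2024**, arXiv:2404.16756.
13. Chatterjee, S.; Harel, M. Localization in random geometric graphs with too many edges. *arXiv* **2014**, arXiv:1401.7577.
14. Skórski, M. Concentration bounds for the collision estimator. *arXiv* **2020**, arXiv:2006.07366.
15. Skórski, M. Birthday estimators are uniformly optimal for Rényi entropy. *arXiv* **2026**, arXiv:2610.28581.
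16. Adar, T. Instance-optimal estimation of L2-norm. *arXiv* **2026**, arXiv:2602.21937.
17. Goldreich, O.; Ron, D. Approximating average parameters of graphs. *Random Struct. Algorithms* **2008**, *32*, 473–493.
18. Féray, V.; Méliot, P.-L.; Nikeghbali, A. *Mod-ϕ Convergence: Normality Zones and Precise Deviations*; Springer: Cham, Switzerland, 2016.
19. Shekelyan, M.; Cormode, G. Sequential random sampling revisited: Hidden shuffle method. In Proceedings of the 24th International Conference on Artificial Intelligence and Statistics, 2021; pp. 3628–3636.
20. Bentley, J.L. Multidimensional divide-and-conquer. *Commun. ACM* **1980**, *23*, 214–229.
21. de Bruijn, N.G. A combinatorial problem. *Proc. K. Ned. Akad. Wet.* **1946**, *49*, 758–764.
22. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
23. Canetti, R.; Even, G.; Goldreich, O. Lower bounds for sampling algorithms for estimating the average. *Inf. Process. Lett.* **1995**, *53*, 17–25.
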